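# Beyond Goldstein Stationarity for Black-Box Followers: Polynomial Query Complexity for Generic Strongly Monotone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a leader who knows their own cost and learns about the followers only by querying their equilibrium response. Since the response is non-smooth, existing guarantees settle for relaxations such as Goldstein stationarity, which can hold even at a local maximum. We show that the relaxation is unnecessary for generic followers who solve a complementarity problem with an unknown, smooth, strongly monotone operator.

First, suppose the MPEC linear independence constraint qualification holds with a known margin $\sigma$. Then a deterministic algorithm returns a point within $\delta$ of an $\varepsilon$-B-stationary point, at which no feasible direction has slope below $-\varepsilon$. For fixed regularity constants and total dimension $n$, it uses $\mathrm{poly}(n,\log\frac1{\sigma\delta\varepsilon})\,\varepsilon^{-2}$ exact response queries. Second, after a small random affine perturbation of size $\eta$, every such operator admits a bound of this form with high probability, with $\log\frac1\eta$ in place of $\log\frac1\sigma$. Third, without genericity, every randomized algorithm needs exponentially many queries in the worst case. The upper bounds count queries, not running time.

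## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), a leader chooses $x$, the followers respond with an equilibrium $y^*(x)$, and the leader pays $F(x)=f(x,y^*(x))$. Fischer and Paccagnan [10] consider a leader who knows $f$ but can only query $y^*$. Their algorithm combines exact gradients of $f$ with zeroth-order estimates of the response Jacobian, and reaches Goldstein and partial Goldstein stationary points.

The classical target for MPECs is stronger. A point is *B-stationary* if it has no feasible first-order descent direction [24]. Goldstein stationarity only asks that some average of nearby gradients be small, which holds at the maximum of $-|x|$. The weaker notion is adopted in [10] because, for general Lipschitz functions, even approaching a Clarke stationary point takes exponentially many queries [18].

An equilibrium response, however, is not an arbitrary Lipschitz map. Its kinks arise when a smooth operator meets a constraint. The difficulty is that the leader never sees this operator. A follower who plays zero does not reveal how close they are to becoming active, and may become active only in an exponentially small fraction of directions. Can the leader rule out every descent direction from responses alone?

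We answer this question for followers who solve a complementarity problem with a smooth, strongly monotone operator.

**C1. B-stationarity from responses.** If the MPEC linear independence constraint qualification (MPEC-LICQ) holds with a known margin $\sigma$ on the search region, a deterministic algorithm gets within $\delta$ of an $\varepsilon$-B-stationary point (Theorem 1). Its number of exact queries is polynomial in the dimension and regularity constants, polylogarithmic in $1/\sigma$ and $1/\delta$, and $\tilde O(\varepsilon^{-2})$ in the accuracy. For affine operators it is also polylogarithmic in $1/\varepsilon$. The leader's cost may be non-smooth and their feasible set may be any closed set, provided queries may leave that set.

**C2. Polynomial smoothed query complexity.** A small random affine perturbation of any such operator gives, with high probability, a margin that is at worst exponentially small. Since C1 pays only for $\log(1/\sigma)$, polynomially many queries suffice for the perturbed problem, even when the perturbation is itself exponentially small (Theorem 2).

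**C3. Genericity is necessary.** Without it, every randomized algorithm needs $e^{\Omega(n)}$ queries in the worst case. This holds with a linear leader's cost, constant regularity parameters and constant $\delta,\varepsilon$ (Theorem 3).

Section 1.1 reviews related work and Section 2 fixes the model. Section 3 presents the algorithm, and Section 4 states the results. Complete proofs are in the appendices, which also extend the upper bounds to simple polytopes such as budget sets.

### 1.1 Related Work

**Non-smooth stationarity.** Finite-time Goldstein guarantees originate with Zhang et al. [27]. In dimension $d$, $O(d\delta^{-1}\varepsilon^{-3})$ function values suffice [19]. The rate $\delta^{-1}\varepsilon^{-3}$ is optimal for zero-respecting gradient methods [16], and deterministic methods need exponentially many queries [7, 17]. These results concern general Lipschitz functions. We assume more structure and reach a stronger notion. Our lower bound adapts the hidden-channel construction of Kornowski and Shamir [18] to smooth followers whose whole response is observed.

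**Black-box followers.** Zeroth-order methods for MPECs include [5, 10, 13, 21], and Chayti et al. [3] exploit a known gradient component for smooth objectives. Bhaskar et al. [2] use cutting planes over unknown latency parameters to induce a target flow, and we borrow their idea of cutting in the space of follower models. Roth et al. [23] solve Stackelberg problems that become concave when written in terms of the response. Manifold sampling [20] reaches Clarke stationarity for non-smooth compositions, but evaluates the inner smooth functions directly. Our local identification step is similar in spirit to the extraction of ReLU networks in general position [6].

**B-stationarity and genericity.** Methods that compute B-stationary points, such as [12, 22], have access to the lower-level model. Scholtes and Stöhr [25] proved that MPEC-LICQ is generic. We use a quantitative version of this fact to obtain a smoothed analysis in the sense of [26]. To our knowledge, no polynomial bound was known for approaching B-stationary points from response queries alone.

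## 2 Problem Formulation

Let $x\in\mathbb R^d$, $y\in\mathbb R^m$ and $n=d+m$. We consider

$$\min_{x\in X}\;F(x)=f(x,y^*(x)),\qquad 0\le y^*(x)\ \perp\ G(x,y^*(x))\ge0. \tag{1}$$

The lower level is the variational inequality of [10] over $\mathbb R^m_+$. The leader knows $f$, the closed set $X$, a point $x_0\in X$ and the constants below. The operator $G:\mathbb R^n\to\mathbb R^m$ is unknown. A *query* at any $x\in\mathbb R^d$ returns $y^*(x)$ exactly, and nothing else.

We write $w=(x,y)$ and $w(x)=(x,y^*(x))$. The Jacobian of $G$ is $\nabla G$, norms are Euclidean or spectral, and $\mathbb B(x,r)$ is a closed ball.

**Assumption 1 (Bounded suboptimality).** For some $\Delta>0$, $F(x)\ge F(x_0)-\Delta$ for all $x\in X$.

**Assumption 2 (Regularity).**

1. $f$ is $L_f$-Lipschitz.
2. $G$ is $\kappa$-Lipschitz with $\kappa\ge2$, and $\nabla G$ is $H$-Lipschitz.
3. $\langle G(x,y)-G(x,y'),y-y'\rangle\ge\|y-y'\|^2$ for all $x,y,y'$.

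Scaling $G$ does not change the response, so the unit modulus in item 3 is a normalization. The response is then unique and $\kappa$-Lipschitz.

**Definition 1 (Nondegeneracy).** For $\sigma\in(0,1]$ and $x\in\mathbb R^d$, let
$$I=\{i:G_i(w(x))\le\sigma\},\qquad J=\{i:y_i^*(x)\le\sigma\},\qquad \nabla G(w(x))=[A,M].$$
We call $G$ *$\sigma$-nondegenerate at $x$* if the linear map $(\xi,\zeta)\mapsto((A\xi+M\zeta)_I,\zeta_J)$ has a right inverse of norm at most $1/\sigma$.

This is MPEC-LICQ for the lower-level constraints, with a margin. If MPEC-LICQ holds on a compact set, it holds there with some margin $\sigma>0$. Strict complementarity is not assumed, so exponentially many smooth pieces of $y^*$ may meet at one point.

## 3 Our Guess–Zoom–Audit Algorithm

Under nondegeneracy, the leader can identify the response on an exponentially small ball. Descent at that scale would take exponentially many steps. Our algorithm therefore uses the small scale only to *refute a guess* of $\nabla G$. Such a guess remains meaningful on a much larger ball, and only polynomially many guesses can be refuted there.

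For $\delta>0$ and $0<\varepsilon\le L_f$, set

$$P=100\max\Big\{\frac{n\kappa^2}{\sigma},\,H\kappa^2,\,\frac{L_f}{\varepsilon},\,\frac\Delta\varepsilon,\,\frac1\delta\Big\},\qquad D=P^{3m+3},\qquad K=\lceil11\log_2D\rceil,$$

$$\gamma=\frac{\varepsilon}{100K},\qquad\theta=\frac{\gamma}{56m\kappa^2L_f},\qquad R=\min\Big\{\frac\Delta\varepsilon,\frac{\theta}{8\kappa H}\Big\},\qquad r_k=2^{-k}R,\qquad\varepsilon_k=\frac\varepsilon8+12k\gamma .$$

If $H=0$, then $R=\Delta/\varepsilon$. Guesses come from the convex body
$$V_0=\{B=[A,M]\in\mathbb R^{m\times n}:\ \|B\|\le\kappa,\ M+M^\top\succeq2\,\mathrm{Id}\}.$$

The first subroutine turns a correct guess into a uniform model of the response at any scale.

**Lemma 1 (Reconstruction).** For $B\in V_0$, the procedure $\mathrm{Reconstruct}(B,z,r)$ makes at most $2m^2$ queries in $\mathbb B(z,r)$, including one at $z$, and returns a continuous map $\hat y$. If the followers' operator is $w\mapsto Bw+E(w)$ with $E$ $\theta$-Lipschitz, then $|f(x,\hat y(x))-F(x)|\le\gamma r$ on $\mathbb B(z,r)$.

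The second subroutine needs no guess, but works only at a very small scale.

**Lemma 2 (Audit).** Under Assumption 2, let $G$ be $\sigma$-nondegenerate at $z\in X$, and let $0<\rho\le D^{-10}$. The procedure $\mathrm{Audit}(z,\rho)$ makes $O(md+m^2\log P)$ queries in $\mathbb B(z,D\rho)$ and returns $z'\in X\cap\mathbb B(z,\rho)$ with
$$F(z')\le\min_{X\cap\mathbb B(z,\rho)}F+\varepsilon\rho/4 .$$

For a finite set $\mathcal D$ of observed pairs $w_l=(x_l,y_l)$, let $\mathcal C(\mathcal D)$ be the set of matrices $B$ for which there are vectors $g_l$ with

$$0\le y_l\perp g_l\ge0,\qquad\|g_l-g_{l'}-B(w_l-w_{l'})\|\le\theta\|w_l-w_{l'}\|\quad\text{for all }l,l'. \tag{2}$$

The $y_l$ are fixed data, so (2) is jointly convex in $B$ and the $g_l$. Hence $\mathcal C(\mathcal D)$ is convex.

> **Algorithm 1 (Guess–Zoom–Audit).** Set $a=x_0$ and $V=V_0$. Repeat the following *trial*, breaking ties by a fixed rule.
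>
> 1. **Guess.** Let $B$ be the centroid of $V$, and let $z_0=a$.
> 2. **Zoom.** For $k=0,\dots,K-1$, compute $\hat y_k=\mathrm{Reconstruct}(B,z_k,r_k)$. Then choose and query
> $$z_{k+1}\in\arg\min_{x\in X\cap\mathbb B(z_k,r_k)}\ f(x,\hat y_k(x))+\varepsilon_k\|x-z_k\|.$$
> 3. **Move.** If $F(z_1)\le F(a)-\varepsilon R/32$, set $a=z_1$ and $V=V_0$, and start a new trial.
> 4. **Audit.** Query $z'=\mathrm{Audit}(z_K,r_K)$. If $F(z')\ge F(z_K)-\varepsilon r_K/4$, **output** $z_K$.
> 5. **Cut.** Replace $V$ by $V\cap\mathcal C(\mathcal D)$, where $\mathcal D$ consists of $w(z')$ and the observations made in line 2.

## 4 Main Result

**Definition 2 (B-stationarity).** A point $\bar x\in X$ is *$\varepsilon$-B-stationary* if
$$\liminf_{X\ni x\to\bar x}\frac{F(x)-F(\bar x)}{\|x-\bar x\|}\ge-\varepsilon .$$
Isolated points of $X$ satisfy this vacuously. A point is *$(\delta,\varepsilon)$-B-stationary* if it lies within $\delta$ of an $\varepsilon$-B-stationary point.

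For $X=\mathbb R^d$, the definition bounds the Clarke directional derivative at $\bar x$ from below by $-\varepsilon\|\cdot\|$, so $\mathrm{dist}(0,\partial F(\bar x))\le\varepsilon$. A $(\delta,\varepsilon)$-B-stationary point is therefore near-Clarke stationary and $(\delta,\varepsilon)$-Goldstein stationary. If $\nabla f$ is $L_g$-Lipschitz, Clarke's chain rule [4] also gives partial Goldstein stationarity in the sense of [10], with tolerance $\varepsilon+L_g(1+\kappa)^2\delta$.

**Theorem 1 (B-stationarity from responses).** Let Assumptions 1 and 2 hold, and let $\delta>0$ and $0<\varepsilon\le L_f$. Suppose that $G$ is $\sigma$-nondegenerate on $\mathcal B=\mathbb B(x_0,35\Delta/\varepsilon)$. Then Algorithm 1 outputs a $(\delta,\varepsilon)$-B-stationary point of (1) after
$$O\!\left(m^3n^2\log^2P\,\Big(1+\frac{m^2\kappa^3L_fH\Delta\log P}{\varepsilon^2}\Big)\right)$$
queries. Assumption 1 is needed only on $X\cap\mathcal B$.

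The next result assumes no constraint qualification.

**Theorem 2 (Smoothed query complexity).** Let Assumptions 1 and 2 hold, and let $\delta>0$, $0<\varepsilon\le L_f$ and $\pi\in(0,1)$. Put $\bar R=70\Delta/\varepsilon$, and let
$$0<\eta\le\frac1n\min\Big\{1,\frac{\Delta}{2L_f(1+\bar R)}\Big\}.$$
Replace $G$ by $G(x,y)+U(x-x_0)+q$, where the entries of $U$ and $q$ are independent, uniform on $[-\eta,\eta]$ and hidden from the leader. With probability at least $1-\pi$, Algorithm 1, with the parameters of Appendix B, outputs a $(\delta,\varepsilon)$-B-stationary point of the perturbed problem after
$$\tilde O\!\left(n^7+n^{10}\kappa^3L_fH\Delta\,\varepsilon^{-2}\right)$$
queries. Here $\tilde O$ hides at most a cubed logarithm of $n$, the problem constants, $1/\varepsilon$, $1/\delta$, $1/\eta$ and $1/\pi$.

**Theorem 3 (Worst-case lower bound).** There are absolute constants $c,C>0$ such that the following holds for every $d\ge C$ and every randomized algorithm making at most $e^{cd}$ queries. There is an instance satisfying Assumptions 1 and 2, with $X=\mathbb R^d$, $m=4d+2$, linear $f$ and $\kappa,H,L_f,\Delta\le C$, on which, with probability at least $0.9$, every $x$ within distance $c$ of the output has $\mathrm{dist}(0,\partial F(x))>c$.

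**Proof sketch of Theorem 1.** The full argument is in Appendix A.

**Step 1: Reconstruction** (Appendix A.2). Once the slope of $G$ is given, each follower has one unknown offset. An active follower reveals it. For an inactive follower, the leader queries the point most likely to activate them. If that fails, the follower is nearly inactive on the whole ball.

**Step 2: Zooming** (Appendix A.3). With a correct guess, the slowly increasing penalties $\varepsilon_k$ keep successive balls nested. Either the first step makes substantial progress, or the last ball contains no substantial descent.

**Step 3: Auditing** (Appendix A.4). Nondegeneracy lets the leader activate nearly indifferent followers one at a time while keeping the others active. Once all are active, switching them off individually determines all local pieces of the response.

**Step 4: Refutation** (Appendix A.5). Suppose the audit finds descent although the guess satisfies (2). Kirszbraun's theorem then gives fictitious followers for whom the guess is correct and who produce the same data. This contradicts Step 2. So line 5 removes the centroid of $V$, and with it a constant fraction of the volume.

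**Limitations.** Between queries, the algorithm globally solves non-convex model problems and computes centroids, so we do not claim polynomial running time. It uses exact responses, and the degrees of the polynomials are large. Strong monotonicity and smoothness of $G$ are stronger than the Lipschitz response assumed in [10]. Appendix D covers simple polytopes, but general flow polytopes, and hence the routing model of [10], remain open.

---

# Technical appendices

## A Proof of Theorem 1

### A.1 Stability of the equilibrium response

For $S\subseteq[m]$ and $\Phi:\mathbb R^m\to\mathbb R^m$, the *$S$-restricted problem* asks for $y$ supported on $S$ with $0\le y_S\perp\Phi_S(y)\ge0$. If $\Phi$ is continuous and strongly monotone, it has a unique solution [9]. If the solution of the full problem is supported on $S$, it also solves the restricted problem.

**Lemma 3.** Let $\Phi$ be $\alpha$-strongly monotone, and let $y$ solve its $S$-restricted problem. If $y'$ is supported on $S$ and $0\le y'_S\perp g\ge0$, then $\|y-y'\|\le\|\Phi_S(y')-g\|/\alpha$.

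*Proof.* Complementarity gives $\langle\Phi_S(y)-g,\,y_S-y'_S\rangle\le0$. Hence
$$\alpha\|y-y'\|^2\le\langle\Phi(y)-\Phi(y'),y-y'\rangle\le\langle g-\Phi_S(y'),y_S-y'_S\rangle,$$
and Cauchy–Schwarz finishes the proof. ∎

In particular, under Assumption 2, $y^*$ is $\kappa$-Lipschitz and $w(\cdot)$ is $\sqrt2\kappa$-Lipschitz.

### A.2 Reconstruction from a correct guess

*Proof of Lemma 1.* Write $B_i$ for row $i$ of $B$. The procedure queries $z$ and lets $S$ be the support of the response. It then repeats two steps.

1. For each $i\in S$, take a pair $w^{(i)}$ observed during this call whose $i$-th response coordinate is positive, and set $c_i=-B_iw^{(i)}$. Set $c_i=0$ for $i\notin S$. Let $\hat y(x)$ solve the $S$-restricted problem for $y\mapsto B(x,y)+c$.
2. For each $j\notin S$, query a minimizer $x^j$ of $B_j(x,\hat y(x))$ over $\mathbb B(z,r)$. If some response has a positive coordinate outside $S$, add that coordinate to $S$ and repeat. Otherwise return $\hat y$.

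For any followers, this uses at most $1+m(m+1)/2\le2m^2$ queries, and $\hat y$ is continuous by Lemma 3.

Now let $G(w)=Bw+E(w)$ with $E$ $\theta$-Lipschitz. Since $\theta\le1/2$, $G$ is $\frac12$-strongly monotone in $y$. Take the final set $S$, let $y^S(x)$ solve the $S$-restricted problem for $G(x,\cdot)$, and put $w^S(x)=(x,y^S(x))$.

By Lemma 3, both $w(\cdot)$ and $w^S(\cdot)$ are $4\kappa$-Lipschitz, and they agree at $z$. So $E$ varies by at most $\tau=8\kappa\theta r$ over all points $w(x)$ and $w^S(x)$ with $x\in\mathbb B(z,r)$.

For $i\in S$ we have $G_i(w^{(i)})=0$, so $c_i=E_i(w^{(i)})$. Lemma 3 gives
$$\|\hat y(x)-y^S(x)\|\le\|c_S-E_S(w^S(x))\|\le\sqrt m\,\tau .$$

For $j\notin S$, the response at $x^j$ is supported on $S$. It therefore equals $y^S(x^j)$, and $G_j(w^S(x^j))\ge0$. By the choice of $x^j$, every $x$ in the ball satisfies
$$G_j(w^S(x))\ge G_j(w^S(x^j))-2\kappa\sqrt m\,\tau-\tau\ge-3\kappa\sqrt m\,\tau .$$

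Apply Lemma 3 to the full problem, with $y'=y^S(x)$ and $g$ the positive part of $G(w^S(x))$. This gives $\|y^*(x)-y^S(x)\|\le6\kappa m\tau$. Thus
$$\|\hat y(x)-y^*(x)\|\le7\kappa m\tau=56m\kappa^2\theta r=\gamma r/L_f .\qquad∎$$

### A.3 Zooming with a correct guess

**Lemma 4.** Run line 2 of Algorithm 1 against an operator $Bw+E(w)$, where $B$ is the guess and $E$ is $\theta$-Lipschitz. If $F(z_1)>F(z_0)-\varepsilon R/32$, then
$$F(x)\ge F(z_K)-\varepsilon r_K/4\qquad\text{for all }x\in X\cap\mathbb B(z_K,r_K).$$

*Proof.* By Lemma 1, for $k<K$ and $x\in X\cap\mathbb B(z_k,r_k)$,
$$F(z_{k+1})+\varepsilon_k\|z_{k+1}-z_k\|\le F(x)+\varepsilon_k\|x-z_k\|+2\gamma r_k. \tag{3}$$

We show by induction that $\|z_{k+1}-z_k\|\le r_k/2$. If this failed for $k=0$, then (3) with $x=z_0$ would give
$$F(z_1)\le F(z_0)-\varepsilon R/16+2\gamma R\le F(z_0)-\varepsilon R/32,$$
contrary to the hypothesis.

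Suppose it holds for $k$. Then $\mathbb B(z_{k+1},r_{k+1})\subseteq\mathbb B(z_k,r_k)$. By (3) and the triangle inequality, every $x\in X\cap\mathbb B(z_{k+1},r_{k+1})$ satisfies
$$F(x)\ge F(z_{k+1})-\varepsilon_k\|x-z_{k+1}\|-4\gamma r_{k+1}. \tag{4}$$
If $k+1<K$, combine (4) at $x=z_{k+2}$ with (3) for index $k+1$ at $x=z_{k+1}$. This yields $12\gamma\|z_{k+2}-z_{k+1}\|\le6\gamma r_{k+1}$, completing the induction.

The lemma follows from (4) with $k=K-1$, since $\varepsilon_{K-1}+4\gamma\le\varepsilon/8+12K\gamma\le\varepsilon/4$. ∎

### A.4 Auditing without a guess

*Proof of Lemma 2.* Let $I,J,A,M$ be as in Definition 1 at $z$. The leader learns $J$ by querying $z$, but does not know $I$, $A$ or $M$. Complementarity gives $J^c\subseteq I$.

**Rescaling.** Define
$$\bar G(\xi,y)=G(w(z))/\rho+A\xi+M\big(y-y^*(z)/\rho\big).$$
Let $\bar y(\xi)$ solve the complementarity problem for $\bar G(\xi,\cdot)$, and put $\bar g(\xi)=\bar G(\xi,\bar y(\xi))$. The maps $\bar y$ and $\bar g$ are Lipschitz with constants $\kappa$ and $2\kappa^2$.

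We work in the ball $\|\xi\|\le D$, where a query reveals $o(\xi)=y^*(z+\rho\xi)/\rho$. Taylor's theorem and Lemma 3 give
$$\|o(\xi)-\bar y(\xi)\|\le H\kappa^2\rho D^2\le D^{-7}. \tag{5}$$
Since $\sigma/\rho\ge D^9$, throughout this ball
$$\bar y_i\ge D^8\quad(i\notin J),\qquad\qquad\bar g_i\ge D^8\quad(i\notin I). \tag{6}$$

**Affine pieces.** Fix $S$ with $J^c\subseteq S\subseteq I$. Let $t(\xi)$ be the vector supported on $S$ with $\bar G_S(\xi,t(\xi))=0$, and put $h(\xi)=\bar G(\xi,t(\xi))$. Both maps are affine. The slope $T$ of $t$ has norm at most $\kappa$, and $h$ is $2\kappa^2$-Lipschitz. We use two facts.

**(a)** Always $\|h-\bar g\|\le\kappa\|\bar y-t\|$. Where $\bar y_S>0$, also $\|\bar y-t\|\le\kappa\|\bar y_{S^c}\|$.

Indeed, $\bar g-h=M\zeta$ for $\zeta=\bar y-t$. If $\bar y_S>0$, then $(M\zeta)_S=0$, so $\|\zeta\|^2\le\zeta^\top M\zeta\le\kappa\|\bar y_{S^c}\|\|\zeta\|$.

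**(b)** The row submatrix $T_{S\cap J}$ has a right inverse of norm at most $1/\sigma$. This remains true after appending the row $\nabla h_j^\top$, for any $j\in I\setminus S$.

To see this, apply Definition 1 with $\zeta_{J\setminus S}=0$ and $(A\xi+M\zeta)_S=0$. These conditions force $\zeta=T\xi$. The values $\zeta_{S\cap J}$ and $(A\xi+M\zeta)_j=\nabla h_j^\top\xi$ can still be prescribed freely.

**Levels.** At level $k$, put $b=P^{3k}$, $s=P^{-2k}$ and $s'=s/P^2$. The procedure holds a pair $(S,p)$ with
$$J^c\subseteq S,\qquad|S|\ge k,\qquad\|p\|\le b,\qquad\bar y_i(p)\ge s\quad(i\in S).$$
By (6), $S\subseteq I$, and $(J^c,0)$ is a valid pair at level $0$. Since $k\le m$, we have $s'\ge1/D$. All queries at level $k$ will have norm at most $P^3b\le D$.

Whenever a query $\xi$ has $o_i(\xi)\ge2s'$ for all $i\in S\cup\{j\}$ and some $j\notin S$, the procedure is *promoted* to level $k+1$ with the pair $(S\cup\{j\},\xi)$. By (5), this pair is valid. Also by (5), promotion is certain if $\bar y_i(\xi)\ge3s'$ on $S\cup\{j\}$. Each level runs the following steps until promotion occurs.

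**Step 1: Certify that $p$ lies inside one piece.** Query $p\pm\frac{s}{4\kappa}e_l$ for $l\in[d]$. At these probes $\bar y_S\ge3s/4$. Without promotion, $\bar y_j\le3s'$ for every $j\notin S$. By (a), both $\|\bar y-t\|$ and $\|h-\bar g\|$ are then at most $3\kappa^2\sqrt m\,s'\le s/P$ at every probe.

For $j\in I\setminus S$, (b) gives $\|\nabla h_j\|\ge\sigma$. Since $h_j\ge-s/P$ at every probe,
$$h_j(p)\ge\frac{s\sigma}{4\kappa\sqrt d}-\frac sP\ge\frac{24s}{P}.$$
Averaging two opposite probes gives $h_j(p)\ge D^8-1$ for $j\notin I$, and $t_S(p)\ge s/2$.

On $\mathbb B(p,s')$, both $t$ and $h$ differ from their values at $p$ by at most $s/P$. So $t\ge0$ and $h\ge0$ there, which means that $\bar y=t$ and $\bar g=h$ on this ball. In particular $t_S(p)\ge s$.

**Step 2: Learn that piece.** Query $p$ and $p+s'e_l$ for $l\in[d]$. Let $\hat t$ be the affine interpolant of the answers, with slope $\hat T$. By (5),
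$$\|\hat T-T\|\le2\sqrt d\,D^{-6}\le D^{-5}\le\sigma/2,\qquad\|\hat t(\xi)-t(\xi)\|\le D^{-4}\quad(\|\xi\|\le D). \tag{7}$$

**Step 3: Search for another follower.** Query $p\pm P^2b\,v$ for each $v$ in an orthonormal basis of $\ker\hat T_{S\cap J}$. The kernel is $\mathbb R^d$ if $S\cap J=\emptyset$. By (6) and (7), $t_S\ge s/2$ along the segments from $p$ to these endpoints.

The function $\phi=\|\bar y-t\|$ is $2\kappa$-Lipschitz and vanishes at $p$. The observable $\hat\phi=\|o-\hat t\|$ is within $s/100$ of it.

Suppose $\hat\phi\ge s/8$ at some endpoint. Bisect that segment, keeping one end with $\hat\phi<s/8$ and one with $\hat\phi\ge s/8$, until its length is at most $s/(100\kappa)$. This takes $O(\log D)$ queries. At the second end, $s/10\le\phi\le s/4$, and so $\bar y_S\ge s/4$. By (a), some $j\notin S$ has $\bar y_j\ge s/(10\kappa\sqrt m)\ge3s'$. Thus promotion occurs.

Otherwise $\phi\le1$ at all endpoints, so $h_j\ge-\kappa$ there by (a). Let $j\in I\setminus S$. By (b) and (7), the projection of $\nabla h_j$ onto $\ker\hat T_{S\cap J}$ has norm at least $\sigma/2$. Hence
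$$\bar g_j(p)=h_j(p)\ge\frac{P^2b\,\sigma}{2\sqrt d}-\kappa\ge49\kappa^2Pb .$$
Together with (6), this shows that $\bar g_j>0$ on $\mathbb B(p,Pb)$ for all $j\notin S$. Therefore
$$\bar y\text{ is supported on }S\text{ throughout }\mathbb B(p,Pb)\supseteq\mathbb B(0,1). \tag{8}$$

**Step 4: Switch followers off one at a time.** Let $\beta=\{i\in S:\hat t_i(p)\le3\kappa b\}$. By (6), $\beta\subseteq J$. For $i\in S\setminus\beta$ we have $\bar y_i>0$ on the unit ball, because that ball lies within $2b$ of $p$.

For $i\in\beta$, let $N_i$ be the vector supported on $S$ whose $i$-th entry is $1$ and which satisfies $(MN_i)_{S\setminus\{i\}}=0$. It exists because all principal submatrices of $M$ are invertible. With $\lambda_i=(MN_i)_i$, we have $\|N_i\|^2\le\lambda_i\le\kappa\|N_i\|$. Hence $\|N_i\|\le\kappa$ and $\lambda_i\ge1$.

Query the point $\xi^i$ nearest to $p$ with
$$\hat t_i(\xi^i)=-1,\qquad\hat t_l(\xi^i)=\hat t_l(p)+3\kappa\quad\big(l\in(S\cap J)\setminus\{i\}\big).$$
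By (b) and (7), this point exists and $\|\xi^i-p\|\le\frac2\sigma(3\kappa b+1+3\kappa\sqrt m)\le Pb$.

At $\xi^i$ we have $|t_i+1|\le D^{-4}$ and $t_l\ge2\kappa$ for $l\in S\setminus\{i\}$. So $t+|t_i|N_i$ is nonnegative, its $i$-th entry is zero, and $\bar G_S$ equals $|t_i|\lambda_ie_i$ there. It thus solves the $S$-restricted problem, and equals $\bar y(\xi^i)$ by (8). Consequently $\hat N_i=o(\xi^i)-\hat t(\xi^i)$ satisfies $\|\hat N_i-N_i\|\le D^{-3}$. Let $N$ and $\hat N$ be the matrices with these columns.

**Step 5: Assemble all pieces.** Let $\Gamma$ be the compact set of pairs $(\xi,y)$, with $\|\xi\|\le1$ and $y\ge0$ supported on $S$, for which some $u\in\mathbb R^\beta_+$ satisfies
$$\|u\|\le Pb,\qquad u\perp y_\beta,\qquad\|y-\hat t(\xi)-\hat Nu\|\le D^{-2}.$$
For $\|u\|\le Pb$, the vectors $\hat t+\hat Nu$ and $t+Nu$ differ by at most $D^{-4}+\sqrt m\,PbD^{-3}\le D^{-2}$.

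On the unit ball, $\bar g_S$ is supported on $\beta$. It has norm at most $4\kappa^2b\le Pb$, because $\bar g_S(p)=0$. By (8), $\bar y=t+Nu$ with $u_i=\bar g_i/\lambda_i$. So $\Gamma$ contains the graph of $\bar y$ over the unit ball.

Conversely, if $(\xi,y)\in\Gamma$, then $y$ is within $2D^{-2}$ of $t+Nu$. So $\bar G_S(\xi,y)$ is within $2\kappa D^{-2}$ of $\sum_{i\in\beta}\lambda_iu_ie_i$, which is nonnegative and complementary to $y$. Lemma 3, (8) and (5) give
$$\|y-o(\xi)\|\le2\kappa D^{-2}+D^{-7}\le1/P .$$

The procedure minimizes $f(z+\rho\xi,\rho y)$ over $(\xi,y)\in\Gamma$ with $z+\rho\xi\in X$, and returns $z'=z+\rho\xi$. On $\Gamma$, this objective is within $L_f\rho/P\le\varepsilon\rho/100$ of $F(z+\rho\xi)$, which proves the accuracy claim.

There are at most $m+1$ levels. Each uses $O(d+\log D)$ queries in Steps 1–3, and the last uses at most $m$ more in Step 4. ∎

### A.5 Convergence to B-stationary points

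*Proof of Theorem 1.* Call the trials with a common anchor $a$ an *epoch*.

**Number of epochs.** Each move displaces $a$ by at most $R\le\Delta/\varepsilon$ and lowers $F$ by at least $\varepsilon R/32$. If the number of moves exceeded $32\Delta/(\varepsilon R)$, then at the first such move the anchor would lie in $X\cap\mathcal B$ and violate Assumption 1. The number of epochs is therefore at most
$$1+\frac{32\Delta}{\varepsilon R}=O\Big(1+\frac{Km\kappa^3L_fH\Delta}{\varepsilon^2}\Big). \tag{9}$$

Whatever the guess, $z'$ and the queries of line 2 lie in $\mathbb B(a,2R)$. The audit queries lie in $\mathbb B(a,3R)\subseteq\mathcal B$. Also $r_K\le D^{-11}\Delta/\varepsilon\le D^{-10}\le\delta$. So Lemma 2 applies in every trial.

**The output is stationary.** Suppose line 4 outputs $z_K$. By Lemma 2, $F\ge F(z_K)-\varepsilon r_K/2$ on $X\cap\mathbb B(z_K,r_K)$. As in Ekeland's principle [8], let $\bar x$ minimize $F(x)+\varepsilon\|x-z_K\|$ over this compact set. Comparison with $z_K$ gives $\|\bar x-z_K\|\le r_K/2\le\delta$. Hence $F(x)\ge F(\bar x)-\varepsilon\|x-\bar x\|$ for all $x\in X$ near $\bar x$, and $\bar x$ is $\varepsilon$-B-stationary.

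**Every cut removes the guess.** Suppose a trial reaches line 5 with $B\in\mathcal C(\mathcal D)$. By (2), the map $w_l\mapsto g_l-Bw_l$ is $\theta$-Lipschitz. Kirszbraun's theorem [15] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $E$ be such an extension.

The operator $\tilde G(w)=Bw+E(w)$ is strongly monotone in $y$, and $\tilde G(w_l)=g_l$. Its response at $x_l$ is therefore $y_l$. Since line 2 is deterministic, it makes the same queries against $\tilde G$ as against $G$. The two objectives also agree at $z_0,z_1,z_K$ and $z'$.

The test in line 3 failed, so Lemma 4 applied to $\tilde G$ gives $F(z')\ge F(z_K)-\varepsilon r_K/4$. The algorithm would then have stopped in line 4, a contradiction.

So the convex set $\mathcal C(\mathcal D)$ omits the centroid of $V$, and lies in a halfspace whose boundary passes through that centroid. By Grünbaum's theorem [11], such a halfspace contains at most a fraction $1-1/e$ of the volume of $V$.

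**Good guesses survive.** Let $B_a=\nabla G(w(a))\in V_0$ and
$$V^*=B_a+\tfrac{\theta}{4\kappa}(V_0-B_a)\subseteq V_0 .$$
Every $B'\in V^*$ satisfies $\|B'-B_a\|\le\theta/2$. All pairs in $\mathcal D$ lie in $\mathbb B(w(a),4\kappa R)$, where $\|\nabla G-B'\|\le4\kappa HR+\theta/2\le\theta$. So (2) holds for $B'$ with $g_l=G(w_l)$, and $V^*\subseteq V$ throughout the epoch.

The body $V_0$ has positive volume because $\kappa\ge2$, and $\mathrm{vol}(V^*)=(\theta/4\kappa)^{mn}\,\mathrm{vol}(V_0)$. An epoch therefore has at most $1+3mn\ln(4\kappa/\theta)=O(mn\log P)$ trials.

**Total.** Since $K=O(m\log P)$, a trial uses $O(m^2K+md+m^2\log P)=O(m^2n\log P)$ queries. Multiplying by the number of trials per epoch and by (9) gives the stated bound. ∎

## B Proof of Theorem 2

**Lemma 5 (Quantitative genericity).** Let $G$ satisfy Assumption 2, and perturb it as in Theorem 2 with any $\eta\le1/n$. For $\bar R>0$, put $Q=n\kappa(1+H)(1+\bar R)/\eta$. There is an absolute constant $C_1$ such that, with probability at least $1-Q^{C_1n}\sigma$, the perturbed operator is $\sigma$-nondegenerate on all of $\mathbb B(x_0,\bar R)$.

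*Proof.* Translate so that $x_0=0$, and note that $\|U\|,\|q\|\le1$. Write $\alpha\lesssim\sigma$ for $\alpha\le Q^{O(1)}\sigma$. We may assume $\sigma\le Q^{-C_1n}$ with $C_1$ large, since otherwise the claim is empty.

Suppose nondegeneracy fails at a perturbed equilibrium pair $w=(x,y)$ with index sets $I,J$. Put $S=J^c\subseteq I$. There is a unit vector $(\lambda,\mu)$, with $\lambda$ supported on $I$ and $\mu$ on $J$, such that
$$\|(\nabla_xG(w)+U)^\top\lambda\|\le\sigma,\qquad\|\nabla_yG(w)^\top\lambda+\mu\|\le\sigma .$$
The second inequality gives $1\le(1+\kappa)\|\lambda\|+\sigma$. So we may rescale $\lambda$ to unit length, losing a factor of at most $4\kappa$.

By Lemma 3, $w$ lies in a deterministic ball of radius $O(\kappa(1+\bar R))$. Also $\|y_J\|\le\sqrt m\,\sigma$. Hence $\|w-w'\|\lesssim\sigma$ for some $w'=(x',y')$ in a deterministic net in the subspace $\{y_J=0\}$, of size $Q^{O(n)}\sigma^{-(d+|S|)}$. At $w'$,
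$$\|(G(w')+Ux'+q)_I\|\lesssim\sigma,\qquad\|(\nabla_xG(w')+U)^\top\lambda\|\lesssim\sigma, \tag{10}$$
and $\|(\nabla_yG(w')^\top\lambda)_S\|\lesssim\sigma$.

The $S\times S$ block of $\nabla_yG(w')$ has an inverse of norm at most $1$. Changing $\lambda_S$ by $\lesssim\sigma$ therefore moves $\lambda$ into the deterministic subspace
$$\{\lambda'\in\mathbb R^I:(\nabla_yG(w')^\top\lambda')_S=0\},$$
which has dimension $k=|I|-|S|$. Thus $k\ge1$. Moreover, (10) still holds with $\lambda$ replaced by a point $\lambda'$ of a deterministic $\sigma$-net of the unit sphere of this subspace. That net has size $Q^{O(n)}\sigma^{-(k-1)}$.

Fix $I,J,w'$ and $\lambda'$. Some $i$ has $|\lambda'_i|\ge m^{-1/2}$. Conditioning on the other rows of $U$, the second event in (10) has probability at most $Q^{O(n)}\sigma^d$. Given $U$, the first has probability at most $Q^{O(n)}\sigma^{|I|}$ over $q$.

A union bound over both nets and at most $4^m$ pairs $(I,J)$ gives
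$$Q^{O(n)}\,\sigma^{\,d+|I|-(d+|S|)-(k-1)}=Q^{O(n)}\sigma .\qquad∎$$

*Proof of Theorem 2.* The perturbed operator satisfies Assumption 2 with $\kappa+1$ in place of $\kappa$. By Lemma 3, the perturbation changes $F$ on $\mathbb B(x_0,\bar R)$ by at most $L_f\eta n(1+\bar R)\le\Delta/2$. So Assumption 1 holds with $2\Delta$ on this ball, whose radius is $35(2\Delta)/\varepsilon$.

Run Algorithm 1 with $\kappa+1$, $2\Delta$ and $\sigma=\pi Q^{-C_1n}$. By Lemma 5, Theorem 1 applies with probability at least $1-\pi$. Substituting $\log P=\tilde O(n)$ and $m\le n$ gives the bound. ∎

## C Proof of Theorem 3

We use two standard facts.

- By Kashin's theorem [14], there is an absolute $c_0\in(0,1]$ such that, for every $d$, some $W\in\mathbb R^{2d\times d}$ with orthonormal columns satisfies
$$c_0\|v\|\le N(v):=\|Wv\|_1/\sqrt{2d}\le\|v\| .$$
- For $u$ uniform on the unit sphere of $\mathbb R^d$, fixed $v$ and $\alpha\in(0,1)$, $\Pr[u^\top v>\alpha\|v\|]\le e^{-d\alpha^2/2}$ [1].

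Let the algorithm make $\ell$ queries, and count its output as query $\ell+1$.

**Step 1: The instance.** Take $x_0=0$ and define
$$v(x)=(\psi(x_1),x_2,\dots,x_d),\qquad\psi(s)=s+e^{-s^2}\sum_{j=0}^{\ell}\omega_js^j .$$
Here $\omega$ is uniform on a cube so small that the second term of $\psi$ and its first two derivatives are bounded by $1/2$. Then $v$ is a diffeomorphism whose Jacobian has singular values in $[1/2,3/2]$.

Let $u$ be an independent uniform unit vector, and let $\tau>0$ be chosen below. Write $y=(y^+,y^-,y_a,y_b)\in\mathbb R^{2d}\times\mathbb R^{2d}\times\mathbb R\times\mathbb R$ and $\bar N(y)=\mathbf 1^\top(y^++y^-)/\sqrt{2d}$. Set
$$G(x,y)=3\begin{pmatrix}y^+-Wv(x)\\ y^-+Wv(x)\\ y_a-u^\top v(x)+\bar N(y)/2-\tau\\ y_b-\big(4y_a-\bar N(y)-1\big)/8\end{pmatrix},\qquad f(x,y)=\bar N(y)-4y_a+8y_b .$$

We have $\nabla_yG=3(\mathrm{Id}-L)$, where $L$ is strictly triangular and $\|L\|_F^2=25/32$. The symmetric part of $L$ has norm at most $\|L\|_F/\sqrt2=5/8$. So Assumption 2 holds with absolute constants.

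Solving the triangular system gives $F(x)=\max\{\Phi(v(x)),-1\}$, where
$$\Phi(v)=N(v)-4[h(v)]_+,\qquad h(v)=u^\top v-N(v)/2+\tau .$$
The function $F$ is $11$-Lipschitz, and Assumption 1 holds with $\Delta=2$.

**Step 2: There are no stationary points above level $-1$.** By the chain rule, $\partial\Phi(v)$ lies in the convex hull of the vectors $(1+2t)g-4tu$ with $g\in\partial N(v)$. Here $t=0$ if $h(v)<0$, $t=1$ if $h(v)>0$, and $t\in[0,1]$ if $h(v)=0$.

If $h(v)>0$, each such vector has inner product at most $-1$ with $u$. If $h(v)\le0$, then $v\ne0$, and each has inner product $N(v)+4t\tau\ge c_0\|v\|$ with $v$. Hence
$$F(x)>-1\quad\Longrightarrow\quad\mathrm{dist}(0,\partial F(x))\ge c_0/2. \tag{11}$$

**Step 3: The algorithm never activates $y_a$.** Whenever $h(v(x))\le0$, the response is
$$\big([Wv(x)]_+,\,[-Wv(x)]_+,\,0,\,0\big).$$
Run the algorithm against the oracle that always gives this answer. Its queries $x^1,\dots,x^{\ell+1}$ do not depend on $u$ or $\tau$.

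We claim that, almost surely, $\psi(x^t_1)\ne0$ for all $t$. The oracle reveals $\omega$ only through values of $\psi$. By the Vandermonde determinant, the values at up to $\ell+1$ distinct points have linearly independent linear parts in $\omega$. If $\omega$ were standard Gaussian, the value at each new point would be a nondegenerate Gaussian given the past, and hence nonzero almost surely. Our law of $\omega$ is absolutely continuous with respect to the Gaussian law, so the claim follows.

We can therefore fix $\tau>0$ such that $\min_t\|v(x^t)\|\ge4\tau/c_0$ with probability at least $0.95$. On this event,
$$h(v(x^t))\le u^\top v(x^t)-c_0\|v(x^t)\|/4 .$$
If $\ell+1\le e^{c_0^2d/32}/20$, a union bound shows that $h(v(x^t))\le0$ for all $t$ with probability at least $0.9$.

In that case the real run coincides with the simulated one, and the output has $F\ge0$. All points within $1/12$ of the output have $F>-1$, so (11) applies to them. By averaging, some fixed $(\omega,u)$ has this property with probability at least $0.9$ over the algorithm's randomness. Taking $c$ small and $C$ large proves the theorem. ∎

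## D Extension to Simple Polytopes

Let the followers solve the variational inequality for $G$ over a known, full-dimensional simple polytope $\mathcal Y\subset\mathbb R^m$. For each vertex $v$, write the cone defined by its $m$ facets as $v+T_v\mathbb R^m_+$, with $\|T_v^{-1}\|\le1$ and $\|T_v\|\le\chi$.

By compactness there is $r_{\mathcal Y}>0$ such that, for each $y\in\mathcal Y$, the polytope agrees on $\mathbb B(y,r_{\mathcal Y})$ with one of these cones. For the budget set $\{y\ge0:\sum_iy_i\le b\}$ used in the security games of [10], one can take $\chi=m+1$ and $r_{\mathcal Y}=b/(2m)$. Define
$$G_v(x,y')=T_v^\top G(x,v+T_vy').$$

**Proposition 1.** Let Assumptions 1 and 2 hold, and let every $G_v$ be $\sigma$-nondegenerate on $\mathcal B$. Then the conclusion of Theorem 1 holds over $\mathcal Y$ for the variant of Algorithm 1 described below. In the query bound, $(\kappa,H,L_f)$ is replaced by $(\chi^2\kappa,\chi^3H,\chi L_f)$, and $\kappa\Delta/(\varepsilon r_{\mathcal Y})$ is added to the last factor.

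Under the perturbation of Theorem 2 with $\eta\le1/(n\sqrt m\chi)$, the nondegeneracy hypothesis holds with probability at least $1-\pi$, with $\log(1/\sigma)=\tilde O(n^2+\#\text{facets})$.

*Proof.* Use the new constants, and decrease $R$ to $r_{\mathcal Y}/(4\kappa)$ if it is larger. In each epoch, choose a cone that agrees with $\mathcal Y$ on $\mathbb B(y^*(a),r_{\mathcal Y})$. All responses in the epoch lie within $3\kappa R<r_{\mathcal Y}$ of $y^*(a)$. The variational inequality is a local normal-cone condition, so in the coordinates $y=v+T_vy'$ these responses solve the complementarity problem for $G_v$. Run the epoch in these coordinates. Appendix A applies unchanged, and (9) increases by $O(\kappa\Delta/(\varepsilon r_{\mathcal Y}))$.

For the last claim, $G_v$ is perturbed by $(T_v^\top U,T_v^\top q)$. Its entries lie in $[-\sqrt m\chi\eta,\sqrt m\chi\eta]$. Since $|\det T_v|\ge1$, its density is at most $(\sqrt m\chi)^{m(d+1)}$ times the uniform density on that cube. Apply Lemma 5 with this extra factor, and take a union bound over the at most $2^{\#\text{facets}}$ vertices. ∎
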